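# How Sparse Can Sparse Projections Be? Sharp Projection Counts for Linear Two-Timescale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse projection yields convergence rates for two-timescale Stochastic Approximation (SA) while rarely touching the iterates. We determine how many projections are needed for such a rate to hold at every confidence level. We consider linear SA with positive definite driving matrices, martingale noise of linear growth, and stepsizes $n^{-\alpha}$ and $n^{-\beta}$, where $0<\beta<\alpha<1$. The iterates are projected onto balls containing the solution, at times fixed in advance.

At a known horizon $n$, two projections make the slow iterate sub-Gaussian at scale $n^{-\beta/2}$. For the scale $n^{-r/2}$ with $\beta<r<\alpha$, the worst-case number has leading term $\kappa\, n^{\alpha-\beta}\ln\frac{\alpha-\beta}{\alpha-r}$. For the decoupled scale $n^{-\alpha/2}$, it has leading term $\kappa\, n^{\alpha-\beta}\ln\ln n$. The constant $\kappa$ is explicit and sharp. A single schedule gives the decoupled rates at all horizons, for all such systems, if and only if its gaps are $O(n^\beta)$. Moreover, the rate stated by Dalal et al. (2018) for projections at powers of two cannot hold with a constant independent of the confidence level. Our lower bounds are attained by averaged TD(0) on a two-state chain.

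## 1 Introduction

Two-timescale SA updates two coupled iterates with stepsizes of different orders. It underlies several policy evaluation methods in Reinforcement Learning (RL). In these methods the noise grows with the iterates, so high-probability analyses often use projections to keep it under control.

Dalal, Szörényi, Thoppe and Mannor (2018) proposed projecting only when the iteration index is a power of two. For this scheme they stated an error bound of order $\max\{n^{-\beta/2}\sqrt{\ln(n/\delta)},\,n^{-(\alpha-\beta)}\}$, for all $n>3$ and all failure probabilities $\delta$. They asked whether their rate is tight.

We study how far a bound of this form can be improved. The answer depends on the number of projections, and we find the worst-case trade-off, including its leading constant.

### 1.1 Related Work

Asymptotically, the slow and fast iterates fluctuate at the *decoupled* scales $n^{-\alpha/2}$ and $n^{-\beta/2}$ (Konda and Tsitsiklis, 2004; Mokkadem and Pelletier, 2006). Kaledin et al. (2020) prove the corresponding mean-square bounds without projections.

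The closest work is Dalal, Szörényi and Thoppe (2020). It obtains the decoupled rates with high probability, up to logarithms, under an even sparser schedule. Its guarantee starts at an index that depends on $\delta$. Butyrin et al. (2025) bound higher moments, using a stepsize offset that grows with the order of the moment. Singh, Borkar and Moulines (2026) give concentration bounds for projected two-timescale SA with Markov noise.

It is well known that multiplicative noise produces heavy tails (Kesten, 1973). For unprojected SA, see Durmus et al. (2021), Chen, Maguluri and Zubeldia (2023), and Agrawal, Maguluri and Zubeldia (2026). Khodadadian and Zubeldia (2025) treat averaged iterates. Chandak (2026) recovers sub-Gaussian bounds by letting the stepsizes depend on $\delta$. Our lower bounds use the mechanism behind these heavy tails, a run of expanding samples. The new question is how often such runs must be interrupted.

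In stochastic convex optimization, one projection or logarithmically many can suffice (Mahdavi et al., 2012; Zhang et al., 2013). Projections there enforce feasibility. We know of no earlier lower bound on the number needed for concentration of two-timescale SA.

### 1.2 Our Contributions

The following hold under the assumptions of Section 2, for schedules fixed in advance.

- We find the worst-case number of projections needed for each sub-Gaussian rate $n^{-r/2}$, $\beta<r\le\alpha$, at a known horizon (Theorem 1). The upper and lower bounds have the same leading constant.
- We show that, in the worst case, $o(n^{\alpha-\beta})$ projections give no better exponent than two projections do (Remark 1).
- We characterize the schedules that work at all horizons (Theorem 2). For them we prove decoupled bounds for every $n$ and $\delta$, with no burn-in, no factor $\ln n$, and no explicit dependence on the dimension.
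- We show that the bound of Dalal et al. (2018) needs a restriction on $\delta$ (Remark 2).

## 2 Preliminaries

A *schedule* is a deterministic set $\mathcal T$ of positive integers. Starting from deterministic $\theta_0,w_0\in\mathbb R^d$, let

$$
\begin{aligned}
\hat\theta_{k+1}&=\theta_k+\alpha_k[v_1-\Gamma_1\theta_k-W_1w_k+M^{(1)}_{k+1}],\\
\hat w_{k+1}&=w_k+\beta_k[v_2-\Gamma_2\theta_k-W_2w_k+M^{(2)}_{k+1}].
\end{aligned}\tag{1}
$$

If $k+1\notin\mathcal T$, then $(\theta_{k+1},w_{k+1})=(\hat\theta_{k+1},\hat w_{k+1})$. Otherwise the two vectors are projected onto the centered Euclidean balls $B_1$ and $B_2$, of radii $R_1$ and $R_2$.

Let $X_1=\Gamma_1-W_1W_2^{-1}\Gamma_2$ and $\lambda(\theta)=W_2^{-1}(v_2-\Gamma_2\theta)$. Let $(\theta^*,w^*)$ be the common zero of the two drifts. We use the assumptions under which Dalal et al. (2018) analyze sparse projection.

**A1.** There are $q_1,q_2>0$ with $v^\top X_1v\ge q_1\|v\|^2$ and $v^\top W_2v\ge q_2\|v\|^2$ for all $v$.

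**A2.** $\alpha_k=(k+1)^{-\alpha}$ and $\beta_k=(k+1)^{-\beta}$, where $0<\beta<\alpha<1$.

**A3.** The $M^{(i)}$ are martingale differences for a common filtration $\{\mathcal F_k\}$, and $\|M^{(i)}_{k+1}\|\le m_i(1+\|\theta_k\|+\|w_k\|)$.

**A4.** $\|\theta^*\|\le R_1/2$, and $\|\lambda(\theta)\|\le R_2/2$ for all $\theta\in B_1$.

Since $m_2$ may be increased, we take $m_2>q_2$. Put

$$\mu=m_2-q_2,\qquad \kappa=\frac{m_2-q_2}{2q_1}.$$

We measure accuracy by the sub-Gaussian scale of the slow iterate,

$$\sigma_n(\mathcal T)=\min\Big\{\sigma\ge0:\ \Pr\{\|\theta_n-\theta^*\|>\sigma\sqrt\ell\}\le e^{-\ell}\ \text{ for all }\ell\ge1\Big\}.$$

All our lower bounds use one scalar system.

**Example.** Given $q_1>0$ and $m_2>q_2>0$, let $R_1=R_2=1$, $\theta_0=w_0=0$, and

$$\hat\theta_{k+1}=\theta_k+q_1\alpha_k(w_k-\theta_k),\qquad \hat w_{k+1}=w_k+\beta_kf_{\xi_k}(w_k).\tag{2}$$

The $\xi_k$ are independent and uniform on $\{1,2,3\}$, and

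$$f_1(w)=-q_2w+m_2(w+\tfrac23),\quad f_2(w)=-q_2w-m_2(w+\tfrac13),\quad f_3(w)=-q_2w-\tfrac13m_2.$$

This system satisfies A1–A4 with the given constants. It has $\theta^*=w^*=0$ and $\lambda\equiv0$.

## 3 Main Results

### 3.1 A Known Horizon

For $r\in(\beta,\alpha]$, define

$$N_r(n)=n^{\alpha-\beta}\ln\frac{\alpha-\beta}{\alpha-r}\quad(r<\alpha),\qquad N_\alpha(n)=n^{\alpha-\beta}\ln\ln n.$$

**Theorem 1 (Number of Projections).** *Assume A1–A4. Fix $r\in(\beta,\alpha]$, $\varepsilon>0$ and $K\ge1$. There is a constant $C$ such that the following hold for all large $n$.*

1. *The schedule $\{\lceil n/2\rceil,n\}$ has $\sigma_n\le Cn^{-\beta/2}$.*
2. *Some schedule with at most $(\kappa+\varepsilon)N_r(n)$ elements has $\sigma_n\le Cn^{-r/2}$. It depends on the system only through $\alpha,\beta,q_1,q_2,m_2$.*
3. *For system (2), every schedule with $\sigma_n\le n^{-r/2}(\ln n)^K$ has at least $(\kappa-\varepsilon)N_r(n)$ elements in $[1,n]$.*

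**Proof.** Section 4 gives an outline. The full proof is in Appendices A–D. ∎

**Remark 1.** Suppose only $o(n^{\alpha-\beta})$ projections are used. Statement 3, applied for each $r>\beta$, gives $\sigma_n\ge n^{-\beta/2-o(1)}$ for system (2). Thus, in a bound valid at all confidence levels, the exponent $\beta/2$ cannot be improved with so few projections, even for the slow iterate alone.

### 3.2 One Schedule for All Horizons

Let $\tau(k)$ be the largest element of $\mathcal T\cup\{0\}$ not exceeding $k$. Following Dalal et al. (2018), let $z_k=w_k-\lambda(\theta_k)$.

**Theorem 2 (Admissible Schedules).** *Fix $0<\beta<\alpha<1$ and a schedule $\mathcal T$. The following are equivalent.*

*(a) $n-\tau(n)=O(n^\beta)$.*

*(b) For every system satisfying A1–A4 there is a $C$ such that, for all $n\ge1$ and $\ell\ge1$, with probability at least $1-2e^{-\ell}$,*

$$\|\theta_n-\theta^*\|\le C\sqrt{\alpha_n\ell}\quad\text{and}\quad\|w_n-w^*\|\le C\sqrt{\beta_n\ell}.$$

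*(c) For every such system there is a $C$ such that, for all $n>3$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\max\{\|\theta_n-\theta^*\|,\|z_n\|\}\le C\max\big\{n^{-\beta/2}\sqrt{\ln(n/\delta)},\ n^{-(\alpha-\beta)}\big\}.\tag{3}$$

*If (a) fails, then (c) fails for system (2).*

**Proof.** See Appendix E. ∎

An admissible schedule therefore makes $\Omega(n^{1-\beta})$ projections by time $n$. The schedule $\{\lfloor j^{1/(1-\beta)}\rfloor:j\ge1\}$ attains this order.

**Remark 2.** The second statement of the theorem on sparsely projected iterates in Dalal et al. (2018) asserts (c) for the powers of two. By Theorem 2, it is false in that form. System (2) has $\Gamma_2=0$, which their Remark 1 permits. Their proof inverts a lock-in estimate that is available only for errors below a fixed constant, and this requires $\ln(1/\delta)=O(n^\beta)$. Our results do not contradict their lock-in bound, their rate for fixed $\delta$, or the theorem of Dalal et al. (2020).

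## 4 Proof Outline of Theorem 1

### 4.1 Analysis Preliminaries

Fix the horizon $n$ and write

$$a=\alpha_n,\qquad b=\beta_n,\qquad \eta=a/b,\qquad E=\ln(1/\eta).$$

For $k\in[n/2,n]$ we have $\alpha_k\in[a,2a]$, $\beta_k\in[b,2b]$ and $\eta_k:=\alpha_k/\beta_k\in[\eta,2\eta]$. Let

$$x_k=\theta_k-\theta^*,\qquad u_k=w_k-w^*,\qquad \rho_k=1+\|x_k\|+\|u_k\|.$$

Let $s_k=\sum_{j<k}\beta_j$. Then $g_k=s_k-s_{\tau(k)}$ is the fast time elapsed since the last projection. Fix $q\in(0,q_1)$ and $\mu_1>\mu$, and define the weights $\omega_k=e^{-qa(n-k)}$.

From now on $n$ is large, and $C,c$ are positive constants that may change from line to line. Unless stated otherwise, they and the threshold on $n$ depend only on the constants in A1–A4, the matrix norms, and fixed auxiliary parameters such as $q$ and $\mu_1$.

### 4.2 Upper Bounds

One projection handles $\ell\le c/b$. This is essentially the range covered by Dalal et al. (2020), but we need a version without logarithms.

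**Proposition 3 (Moderate Confidence).** *Suppose $\mathcal T\cap[n/2,3n/4]=\{\lceil n/2\rceil\}$. Then $\Pr\{\|x_n\|>C\sqrt{a\ell}\}\le e^{-\ell}$ for $1\le\ell\le c/b$.*

For larger $\ell$, we must allow for projections that move the fast iterate and thereby bias the slow one. The next bound accounts for them by counting the excursions of the fast iterate.

**Proposition 4 (Bernstein-Type Bound).** *There is a constant $\epsilon_0>0$ with the following property. Let $n_0\in\mathcal T\cap[n/2,n]$, and suppose $\eta e^{\mu_1g_k}\le\epsilon_0$ for $n_0\le k\le n$. Put $H=\max_{n_0\le k\le n}\omega_ke^{\mu_1g_k}$. For every $\ell\ge1$, with probability at least $1-e^{-\ell}$,*

$$\max_{n_0\le k\le n}\omega_k\|x_k\|\le C\big(\omega_{n_0}+\sqrt{a\ell}+a\ell H\big).$$

We will choose $n_0$ as a function of $\ell$. This gives the sharp constant.

### 4.3 Lower Bound

The following informal calculation explains the formula for $N_r(n)$. In system (2), a gap of $T/b$ steps lets $w$ reach height $e^{\mu T}$ with probability $e^{-O(T/b)}$. Such an excursion moves $\theta$ by about $\eta e^{\mu T}$. Roughly $e^{-\mu T}/\eta$ excursions carry $\theta$ to the boundary of $B_1$. Up to factors polynomial in $T$, this corresponds to $\ell=e^{-\mu T}/a$.

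If it happens $t/a$ steps before the horizon, an error $e^{-q_1t}$ remains. A guarantee $\sigma_n^2\le ae^D$ therefore requires $\mu T\le D+2q_1t$. The requirement applies while $D+2q_1t\le E$, since at least one excursion is needed. The number of gaps is then about

$$\int_0^{(E-D)/(2q_1)}\frac{\mu\,dt}{\eta(D+2q_1t)}=\frac\kappa\eta\ln\frac ED.$$

The rigorous form of the requirement is as follows. A *free run* is a set of consecutive indices outside $\mathcal T$.

**Proposition 5 (Few Long Gaps).** *Consider system (2). Fix $\epsilon\in(0,1)$ and a sequence $D=D_n\to\infty$. For $\Lambda\in[D,E/(1+\epsilon)]$, let*

$$h=\Big\lceil\frac{(1+\epsilon)^2\Lambda}{\mu b}\Big\rceil,\qquad j=\Big\lceil\frac{e^{-(1+\epsilon)\Lambda}}{\eta}\Big\rceil.$$

*For large $n$, uniformly in $\Lambda$ and $\mathcal T$, the following holds. If $\sigma_n(\mathcal T)^2\le ae^D$, then the set $\{k<n:D+2q_1a(n-k)\le\Lambda\}$ does not contain $j$ disjoint free runs of length $h$.*

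## 5 Applications to Reinforcement Learning

### 5.1 Averaged TD(0)

Consider a chain in which state 1 moves to state 2, and state 2 moves to either state with probability $1/2$. In stationarity, each of the three transitions has probability $1/3$. Take discount $3/4$, features $\phi(1)=1/2$ and $\phi(2)=1$, and rewards $1/2$ and $-1/8$ in the two states. Transitions are sampled independently, as in Dalal et al. (2018).

The TD(0) increments for $1\to2$, $2\to1$ and $2\to2$ are, respectively,

$$\tfrac14+\tfrac18w,\qquad-\tfrac18-\tfrac58w,\qquad-\tfrac18-\tfrac14w.$$

These are $f_1,f_2,f_3$ with $q_2=1/4$ and $m_2=3/8$. With $q_1=1$, system (2) is thus on-policy TD(0) together with a moving average of its iterates. Theorem 1 is sharp for it, with $\kappa=1/16$.

### 5.2 Gradient TD

Dalal et al. (2018, Section 5) verify A1 and A3 for GTD(0), GTD2 and TDC. They assume independent on-policy samples, bounded rewards, and bounded full-rank features. If the radii satisfy A4, Theorem 2 gives these algorithms the decoupled rates at every time and confidence level, using $O(n^{1-\beta})$ projections. Statements 1 and 2 of Theorem 1 also apply. We do not claim the lower bounds for these three algorithms.

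## 6 Discussion

For $\ln(1/\delta)\le cn^\beta$, one well-placed projection gives the decoupled rate. Extending that rate to all confidence levels takes polynomially many projections in the worst case. The schedule that achieves the sharp count is geometric backwards from the horizon, with a ratio close to $1+\eta/\kappa$.

Our counts concern schedules fixed in advance, and they include scheduled projections that leave the iterates unchanged. Data-dependent schedules, Markov noise, and the endpoint $\alpha=1$ remain open.

## References

- S. Agrawal, S. T. Maguluri, M. Zubeldia (2026). Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999.
- B. Butyrin, A. Rubtsov, A. Naumov, V. Ulyanov, S. Samsonov (2025). Gaussian approximation for two-timescale linear stochastic approximation. arXiv:2508.07928.
- S. Chandak (2026). Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595.
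- Z. Chen, S. T. Maguluri, M. Zubeldia (2023). Concentration of contractive stochastic approximation: additive and multiplicative noise. arXiv:2303.15740.
- G. Dalal, B. Szörényi, G. Thoppe, S. Mannor (2018). Finite sample analysis of two-timescale stochastic approximation with applications to reinforcement learning. *COLT*.
- G. Dalal, B. Szörényi, G. Thoppe (2020). A tale of two-timescale reinforcement learning with the tightest finite-time bound. *AAAI*.
- A. Durmus, E. Moulines, A. Naumov, S. Samsonov, K. Scaman, H.-T. Wai (2021). Tight high probability bounds for linear stochastic approximation with fixed stepsize. *NeurIPS*.
- M. Kaledin, E. Moulines, A. Naumov, V. Tadic, H.-T. Wai (2020). Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. *COLT*.
- H. Kesten (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.
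- S. Khodadadian, M. Zubeldia (2025). A general-purpose theorem for high-probability bounds of stochastic approximation with Polyak averaging. arXiv:2505.21796.
- V. Konda, J. Tsitsiklis (2004). Convergence rate of linear two-time-scale stochastic approximation. *Ann. Appl. Probab.* 14.
- M. Mahdavi, T. Yang, R. Jin, S. Zhu, J. Yi (2012). Stochastic gradient descent with only one projection. *NeurIPS*.
- A. Mokkadem, M. Pelletier (2006). Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. *Ann. Appl. Probab.* 16.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- R. Singh, V. S. Borkar, E. Moulines (2026). Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791.
- L. Zhang, T. Yang, R. Jin, X. He (2013). O(log T) projections for stochastic optimization of smooth and strongly convex functions. *ICML*.

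## Appendix A. Technical Lemmas

In the first two lemmas, $A_k$ are deterministic matrices and $\pi_k>0$ are deterministic weights with $\|A_k\|\le\pi_k/\pi_{k+1}$. Given inputs $\zeta_k$, let $S_i=0$ and $S_{k+1}=A_kS_k+\zeta_k$ for $k\ge i$.

The first lemma uses the hyperbolic cosine method of Pinelis (1994).

**Lemma 6 (Maximal Inequality).** *Suppose $\zeta_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[\zeta_k\mid\mathcal F_k]=0$, and $\|\zeta_k\|\le L_k$ for an $\mathcal F_k$-measurable $L_k$. For $v,\ell>0$,*

$$\Pr\Big\{\max_{i\le k\le n_1}\pi_k\|S_k\|>\sqrt{2v\ell},\ \ \sum_{k=i}^{n_1-1}\pi_{k+1}^2L_k^2\le v\ \Big|\ \mathcal F_i\Big\}\le2e^{-\ell}.$$

**Proof.** Let $y$ be a fixed vector, and let $\zeta$ be centered with $\|\zeta\|\le L$. Then $\|y+\zeta\|^2\le V:=\|y\|^2+L^2+2y^\top\zeta$. The variable $V$ lies in $[(\|y\|-L)^2,(\|y\|+L)^2]$, and its mean is the midpoint of this interval. Since $\cosh(t\sqrt V)$ is increasing and convex in $V$,

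$$\mathbb E\cosh(t\|y+\zeta\|)\le\cosh(t\|y\|)\cosh(tL)\le\cosh(t\|y\|)e^{t^2L^2/2}.$$

Hence $\cosh(t\pi_k\|S_k\|)\exp(-\frac{t^2}2\sum_{l=i}^{k-1}\pi_{l+1}^2L_l^2)$ is a nonnegative supermartingale starting at 1. For $t=\sqrt{2\ell/v}$, it reaches $e^\ell/2$ on the stated event. Ville's inequality finishes the proof. ∎

**Lemma 7 (Projected Recursions).** *Let $\|\bar v\|\le3R/4$. Suppose each $v_{k+1}$ is either $\bar v+A_k(v_k-\bar v)+\zeta_k$ or the projection of this vector onto the centered ball of radius $R$. Then*

$$\pi_k\|v_k-\bar v\|\le\pi_i\|v_i-\bar v\|+9\max_{i\le l\le k}\pi_l\|S_l\|.$$

**Proof.** Let $e_k=v_k-\bar v-S_k$. If there is no projection, or if $\bar v+S_{k+1}$ lies in the ball, then $\|e_{k+1}\|\le\|A_ke_k\|$. In the remaining case $\|S_{k+1}\|>R/4$, so $\|e_{k+1}\|\le7R/4+\|S_{k+1}\|\le8\|S_{k+1}\|$. By induction,

$$\pi_k\|e_k\|\le\max\Big\{\pi_i\|e_i\|,\ 8\max_{l\le k}\pi_l\|S_l\|\Big\}.$$

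Adding $\pi_k\|S_k\|$ gives the claim. ∎

We now return to (1). Since $z_k=u_k+W_2^{-1}\Gamma_2x_k$, the slow drift is $-X_1x_k-W_1z_k$, and the fast drift is $-\Gamma_2x_k-W_2u_k=-W_2z_k$. Both drifts and both noise terms have norm at most $C\rho_k$. By A4, projections do not increase $\|x_k\|$ or $\|u_k\|$. By A1, for $n/2\le k\le n$,

$$\|I-\alpha_kX_1\|\le e^{-(q+q_1)a/2},\qquad\|I-\beta_kW_2\|\le1-q_2\beta_k+C\beta_k^2\le e^{-q_2b/2}.\tag{4}$$

**Lemma 8 (Growth).** *For $n/2\le i\le k\le n$, we have $\rho_k\le Ce^{\mu_1(s_k-s_i)}\rho_i$. In particular, $\rho_k\le Ce^{\mu_1g_k}$ if $\tau(k)\ge n/2$.*

**Proof.** By (4) and A3,

$$\|u_{k+1}\|\le(1+\mu\beta_k+C\beta_k^2)\|u_k\|+C'\beta_k(1+\|x_k\|),\qquad\|x_{k+1}\|\le\|x_k\|+C\alpha_k\rho_k.$$

Put $V_k=\|u_k\|+(2C'/\mu_1)(1+\|x_k\|)$. Since $\alpha_k=o(\beta_k)$ and $\mu<\mu_1$, we get $V_{k+1}\le(1+\mu_1\beta_k)V_k$. The quantities $V_k$ and $\rho_k$ are comparable, and $\rho_k\le C$ at projection times. ∎

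Fix $n/2\le n_0\le n_1\le n$, and write $\|v\|_\omega=\max_{n_0\le k\le n_1}\omega_k\|v_k\|$. Let $\mathcal K_1\zeta$ be the sequence $S$ started at $n_0$ with $A_k=I-\alpha_kX_1$. Define $\mathcal K_2\zeta$ likewise with $A_k=I-\beta_kW_2$. By (4) and geometric summation,

$$\|\mathcal K_1\zeta\|_\omega\le C\min\Big\{\frac{\max_k\omega_k\|\zeta_k\|}a,\ \sum_k\omega_k\|\zeta_k\|\Big\},\qquad\|\mathcal K_2\zeta\|_\omega\le C\,\frac{\max_k\omega_k\|\zeta_k\|}b.\tag{5}$$

Here and below, the index of an input ranges over $n_0\le k<n_1$. Set

$$F=W_1W_2^{-1},\qquad\Delta_k=w_{k+1}-\hat w_{k+1},\qquad Q=a^2\sum_k\omega_k^2\rho_k^2,$$

$$Y^{(1)}=\mathcal K_1\big(\alpha_k(M^{(1)}_{k+1}-FM^{(2)}_{k+1})\big),\qquad Y^{(2)}=\mathcal K_2\big(\beta_kM^{(2)}_{k+1}\big).$$

The next proof eliminates $z_k$ through the fast recursion, as in Mokkadem and Pelletier (2006) and Dalal et al. (2020). We also keep track of the projection displacements $\Delta_k$.

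**Lemma 9 (Pathwise Bound).** *On every sample path,*

$$\|u\|_\omega\le\omega_{n_0}\|u_{n_0}\|+C\big(\|x\|_\omega+\|Y^{(2)}\|_\omega\big),\tag{6}$$

$$\|x\|_\omega\le C\Big(\omega_{n_0}\rho_{n_0}+\|Y^{(1)}\|_\omega+\eta\|Y^{(2)}\|_\omega+\eta\sum_k\omega_k\|\Delta_k\|\Big).\tag{7}$$

*Moreover, for deterministic $n_1$ and $v,\ell>0$,*

$$\Pr\big\{Q\le v,\ \ \|Y^{(1)}\|_\omega+\eta\|Y^{(2)}\|_\omega>C\sqrt{v\ell}\big\}\le4e^{-\ell}.\tag{8}$$

**Proof.** Apply Lemma 7 to $w$, with $\bar v=w^*$ and $S=Y^{(2)}-\mathcal K_2(\beta_k\Gamma_2x_k)$. Together with (5), this gives (6).

Next apply it to $\theta$, with $\bar v=\theta^*$ and $S=\mathcal K_1(\alpha_k(M^{(1)}_{k+1}-W_1z_k))$. The fast recursion gives

$$-\alpha_kW_1z_k=\eta_kF(u_{k+1}-u_k-\Delta_k)-\alpha_kFM^{(2)}_{k+1}.$$

Thus $S=Y^{(1)}-\mathcal K_1(\eta_kF\Delta_k)+S'$, where $S'=\mathcal K_1(\eta_kF(u_{k+1}-u_k))$. The sequence $S''_k=S'_k-\eta_kFu_k$ satisfies

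$$S''_{k+1}=(I-\alpha_kX_1)S''_k-\alpha_k\eta_kX_1Fu_k+(\eta_k-\eta_{k+1})Fu_{k+1}.$$

Since $0\le\eta_k-\eta_{k+1}\le\alpha_k\eta_k$, (4) and (5) give $\|S'\|_\omega\le C\eta\|u\|_\omega$. Hence

$$\|x\|_\omega\le\omega_{n_0}\|x_{n_0}\|+C\Big(\|Y^{(1)}\|_\omega+\eta\sum_k\omega_k\|\Delta_k\|+\eta\|u\|_\omega\Big).$$

Substitute (6), and absorb $C\eta\|x\|_\omega$ into the left side. This proves (7).

The inputs of $Y^{(1)}$ and of $\eta Y^{(2)}$ have norm at most $Ca\rho_k$. Two applications of Lemma 6 with weights $\omega_k$ give (8). ∎

## Appendix B. Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Take $n_0=\lceil n/2\rceil$, so that $\rho_{n_0}\le C$. If $\Delta_k=0$ for $n_0\le k<n_1$, then (6) and (7) give

$$\|x_{n_1}\|+\|u_{n_1}\|\le C_0\Big(e^{-qa(n_1-n_0)}+\max_{k\le n_1}\big(\|Y^{(1)}_k\|+\|Y^{(2)}_k\|\big)\Big).\tag{9}$$

Let $\nu$ be the first $k\in[n_0,n]$ with $\|x_k\|+\|u_k\|>C_0e^{-qa(k-n_0)}+R_2/8$. Set $\nu=\infty$ if there is none.

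For $n_0\le k<\min\{\nu,n\}$ we have $\rho_k\le C$, and also $\Delta_k=0$. Indeed, if $k+1\in\mathcal T$, then $k+1>3n/4$. So $\|u_k\|\le R_2/4$, and $\|\hat w_{k+1}\|\le3R_2/4+Cb<R_2$.

By (9), $\nu\le n$ therefore implies $\|Y^{(i)}_k\|>R_2/(16C_0)$ for some $i$ and some $k\le\nu$. Replace $M^{(i)}_{l+1}$ by $M^{(i)}_{l+1}\mathbf 1\{l<\nu\}$. This does not change $Y^{(i)}_k$ for $k\le\nu$. For each fixed $k$, apply Lemma 6 with $v=Cb$, using the weights $e^{-qa(k-l)}$ for $Y^{(1)}$ and $e^{-q_2b(k-l)/2}$ for $Y^{(2)}$. A union bound gives

$$\Pr\{\nu\le n\}\le4ne^{-c/b}\le e^{-c'/b}.$$

On $\{\nu=\infty\}$, with $n_1=n$, we have $Q\le Ca$ and all $\Delta_k$ vanish. Also $\omega_{n_0}\le\sqrt a$. By (7), and by (8) with $3\ell$ in place of $\ell$,

$$\Pr\{\|x_n\|>C\sqrt{a\ell}\}\le4e^{-3\ell}+e^{-c'/b}.$$

This is at most $e^{-\ell}$ when $1\le\ell\le c'/(3b)$. ∎

**Proof of Proposition 4.** Divide the steps from $n_0$ to $n$ into blocks of $\lceil1/b\rceil$ steps. The last block may be shorter. By Lemma 8, in a block starting at $i$ we have $\rho_k\le C\rho_i$, including at its endpoint. The constants $C$ in Steps 1 and 2 do not depend on $\epsilon_0\le1$.

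*Step 1: the slow iterate barely moves in a block.* By Lemma 8,

$$\operatorname{dist}(\theta_k,B_1)\le C\eta\sum_{l=\tau(k)}^{k-1}\beta_le^{\mu_1(s_l-s_{\tau(k)})}\le C\eta e^{\mu_1g_k}\le C\epsilon_0.$$

So $\|x_k\|\le C$, and $\rho_k$ is comparable to $1+\|z_k\|$. For small $\epsilon_0$, A4 also gives $\|\lambda(\theta_k)\|\le3R_2/4$.

Within a block, the increments $\hat\theta_{k+1}-\theta_k$ have total length at most $C\epsilon_0$. A projection moves $\theta$ by exactly the amount by which it reduces $\operatorname{dist}(\theta,B_1)$. Hence the projection displacements also total at most $C\epsilon_0$, and $\|\theta_k-\theta_i\|\le C\epsilon_0$ throughout the block.

Similarly, a projection reduces $\|w\|$ by exactly $\|\Delta_k\|$. Therefore

$$\sum_{k\text{ in the block}}\|\Delta_k\|\le\|w_i\|+\sum_{k\text{ in the block}}\|\hat w_{k+1}-w_k\|\le C\rho_i.\tag{10}$$

*Step 2: good blocks contract.* Restart $Y^{(2)}$ from zero at the beginning $i$ of a block. Call the block *bad* if the norm of this process exceeds $\epsilon_0\rho_i$ within it, and *good* otherwise.

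In a good block, apply Lemma 7 to $w$ with $\bar v=\lambda(\theta_i)$, inputs $\beta_k(M^{(2)}_{k+1}-\Gamma_2(\theta_k-\theta_i))$, and weights $e^{q_2bk/2}$. Put $r_0=R_2/16$ and $Z_i=\max\{\|z_i\|,r_0\}$. By Step 1,

$$\|z_k\|\le e^{-q_2b(k-i)/2}\|z_i\|+C\epsilon_0\rho_i\le\big(e^{-q_2b(k-i)/2}+C\epsilon_0\big)Z_i.$$

Fix $\vartheta\in(e^{-q_2/2},1)$, and choose $\epsilon_0$ so small that $C\epsilon_0\le\vartheta-e^{-q_2/2}$. Then $\|z_k\|\le2Z_i$ throughout a good block. At the end of a complete good block, $\|z_k\|\le\vartheta Z_i$.

Call a block *calm* if it is good and $\|z_i\|\le r_0$. In a calm block, $\rho_k\le C$ and $\|w_k\|\le7R_2/8$. Since $\Delta_k\ne0$ forces $\|w_{k+1}\|=R_2$, all $\Delta_k$ in a calm block vanish.

*Step 3: few blocks are not calm.* Let $J$ be the number of bad blocks. By Lemma 6 with constant weights, each block is bad with conditional probability at most $2e^{-c/b}$ given its past. For integers $l\ge1$,

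$$\Pr\{J\ge l\}\le(2ne^{-c/b})^l\le e^{-cl/(2b)}.$$

So $J\le Cb\ell$ with probability at least $1-e^{-3\ell}$.

At the start of each block, consider the nonnegative integer

$$\Phi_i=\Big\lceil\frac{\ln(Z_i/r_0)}{\ln(1/\vartheta)}\Big\rceil.$$

Initially it is at most $C$. A bad block increases it by at most $C$. A complete good block decreases it by at least one if it is positive, and keeps it at zero otherwise.

Thus at most $C(J+1)$ blocks are not calm. If $J=0$, they are among the first $C$ blocks, where $\omega_i\rho_i\le C\omega_{n_0}$. In every case $\omega_i\rho_i\le CH$ by Lemma 8. Consequently,

$$\sum_{\text{blocks that are not calm}}(\omega_i\rho_i)^p\le C(\omega_{n_0}^p+JH^p),\qquad p=1,2.\tag{11}$$

*Step 4: conclusion.* Take $n_1=n$. The weights vary by a bounded factor within a block. On $\{J\le Cb\ell\}$, (10) and (11) give

$$Q\le Ca+Ca\eta(1+JH^2)\le Ca(1+a\ell H^2),\qquad\eta\sum_k\omega_k\|\Delta_k\|\le C(\omega_{n_0}+a\ell H).$$

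Apply (7), and apply (8) with $v=Ca(1+a\ell H^2)$ and $3\ell$ in place of $\ell$. The claimed bound fails with probability at most $5e^{-3\ell}\le e^{-\ell}$. ∎

## Appendix C. Proof of Proposition 5

Write $f_1(w)=\mu(w+\bar w)$, where $\bar w=2m_2/(3\mu)>2/3$. Note that $f_1(w)\ge\max\{f_2(w),f_3(w)\}$ for $w\ge-1/2$.

**Lemma 10 (Typical Paths).** *For system (2), let $\Omega_n$ be the event that $|w_k|\le1/2$ and $|\theta_k|\le1/2$ for all $k\in[n/2,n]$. Then $\Pr\{\Omega_n\}\to1$, uniformly in $\mathcal T$.*

**Proof.** Fix an even $p$ with $p\beta>2$, and expand $(w+\beta_kf_{\xi_k}(w))^p$. The first-order term has mean $-pq_2\beta_kw^p$. The term of order $l\ge2$ is at most $C\beta_k^l(|w|^{p-l}+|w|^p)$. For any $\epsilon'>0$, Young's inequality gives

$$\beta_k^l|w|^{p-l}\le\beta_k\big(\epsilon'|w|^p+C_{\epsilon'}\beta_k^{p/2}\big).$$

Projections do not increase absolute values. So, for large $k$,

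$$\mathbb E|w_{k+1}|^p\le(1-q_2\beta_k)\mathbb E|w_k|^p+C\beta_k^{1+p/2},$$

$$\|\theta_{k+1}\|_{L^p}\le(1-q_1\alpha_k)\|\theta_k\|_{L^p}+q_1\alpha_k\|w_k\|_{L^p}.$$

The finitely many earlier iterates are bounded uniformly in $\mathcal T$. Since $\beta_k/\beta_{k+1}=1+o(\alpha_k)$, induction gives $\|w_k\|_{L^p}\le C\beta_k^{1/2}$, and then $\|\theta_k\|_{L^p}\le C\beta_k^{1/2}$. Markov's inequality and a union bound give $\Pr\{\Omega_n^c\}\le Cn^{1-p\beta/2}$. ∎

**Proof of Proposition 5.** Suppose the $j$ free runs exist. Let $k_0$ be the least index of the set in the proposition. Then $q_1a(n-k_0)\le(\Lambda-D)/2$, so $n-k_0=O(n^\alpha\ln n)=o(n)$.

Define a second process $(\theta',w')$ from the same samples, except that $\xi_k$ is replaced by 1 on the runs. Its law is that of $(\theta,w)$ conditioned on an event of probability $3^{-jh}$. We compare the two processes on $\Omega_n$.

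*The fast iterate.* The processes agree up to time $k_0$. For $k\ge k_0$, the maps $w\mapsto w+\beta_kf_i(w)$ and the projection are nondecreasing, and $f_1(w_k)\ge f_{\xi_k}(w_k)$. Hence $w'_k\ge w_k$ for all $k\le n$.

In a run starting at $t$, we have $w'_t+\bar w\ge1/6$ and no projection occurs. So $w'_k+\bar w\ge(1+\mu b)^{k-t}/6$ on the run, and

$$\sum_{k=t}^{t+h-1}(w'_k-w_k)\ge\frac{(1+\mu b)^h-1}{6\mu b}-h\big(\bar w+\tfrac12\big)\ge\frac{e^{(1+\epsilon)\Lambda}}{q_1b}.$$

The last step uses $(1+\mu b)^h\ge e^{(1+\epsilon)^2\Lambda/(1+\mu b)}$, together with $bh\le C\Lambda$ and $\Lambda\ge D\to\infty$. Summing over the $j$ runs gives

$$\sum_{k=k_0}^{n-1}q_1\alpha_k(w'_k-w_k)\ge j\eta e^{(1+\epsilon)\Lambda}\ge1.\tag{12}$$

*The slow iterate.* Put $\Theta_k=\theta'_k-\theta_k$. On $\Omega_n$ we have $\hat\theta_{k+1}=\theta_{k+1}\le1/2$, and in every case $\theta'_{k+1}\ge\min\{\hat\theta'_{k+1},1\}$. Therefore

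$$\Theta_{k+1}\ge\min\big\{(1-q_1\alpha_k)\Theta_k+q_1\alpha_k(w'_k-w_k),\ \tfrac12\big\}.$$

By induction,

$$\Theta_k\ge\prod_{l=k_0}^{k-1}(1-q_1\alpha_l)\cdot\min\Big\{\sum_{l=k_0}^{k-1}q_1\alpha_l(w'_l-w_l),\ \tfrac12\Big\}.$$

Since $n-k_0=O(n^\alpha\ln n)$ and $\alpha<1$, we have $\sum_{l=k_0}^{n-1}\alpha_l=a(n-k_0)+o(1)$ and $\sum_{l=k_0}^{n-1}\alpha_l^2=o(1)$. With (12), this gives

$$\Theta_n\ge\tfrac14e^{(D-\Lambda)/2}\quad\text{on }\Omega_n.\tag{13}$$

*The contradiction.* Let $\ell=1+jh\ln3$. Since $(1+\epsilon)\Lambda\le E$, we have $j\le2e^{-(1+\epsilon)\Lambda}/\eta$. Thus $a\ell\le C\Lambda e^{-(1+\epsilon)\Lambda}$, and for large $n$,

$$\sigma_n\sqrt\ell\le C\sqrt\Lambda\,e^{-\epsilon\Lambda/2}\,e^{(D-\Lambda)/2}<\tfrac18e^{(D-\Lambda)/2}.$$

The event $\Omega_n\cap\{\theta_n\ge-\sigma_n\sqrt\ell\}$ has probability at least $1-e^{-1}-o(1)\ge1/2$. On it, (13) gives $\theta'_n>\sigma_n\sqrt\ell$. Therefore

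$$\Pr\{\theta_n>\sigma_n\sqrt\ell\}\ge\tfrac12\,3^{-jh}>e^{-\ell}.$$

This contradicts the definition of $\sigma_n$. ∎

## Appendix D. Proof of Theorem 1

**Statement 1.** For $\ell\le c/b$, use Proposition 3. For $\ell>c/b$, the projection at time $n$ gives $\|x_n\|\le2R_1\le C\sqrt{b\ell}$. ∎

**Statement 2.** Choose $q<q_1$ and $\mu<\mu_1<\mu_2$ with $\mu_2/(2q)<\kappa+\varepsilon$. Let $D=(\alpha-r)\ln n$ if $r<\alpha$, and $D=1$ if $r=\alpha$. Then $1\le D<E$ and $ae^D=O(n^{-r})$. Also $\eta^{-1}\ln(E/D)\sim N_r(n)$.

*The schedule.* Put $y(k)=D+2qa(n-k)$, and define

$$\tau_0=n,\qquad\tau_{i+1}=\tau_i-\Big\lfloor\frac{y(\tau_i)}{\mu_2b}\Big\rfloor.$$

Stop at the first index $i_*$ with $y(\tau_{i_*})\ge E$. Let $\mathcal T=\{\tau_0,\dots,\tau_{i_*},\lceil n/2\rceil\}$.

Since $y\ge1$, we have $y(\tau_{i+1})\ge(1+2q\eta/\mu_2-2qa)\,y(\tau_i)$. As $a=o(\eta)$,

$$|\mathcal T|\le3+(1+o(1))\frac{\mu_2}{2q\eta}\ln\frac ED\le(\kappa+\varepsilon)N_r(n).$$

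*The gaps.* Each increment $y(\tau_{i+1})-y(\tau_i)$ is at most $C\eta E=o(1)$. So $n-\tau_{i_*}=O(E/a)=o(n)$, and $\beta_k=(1+o(1))b$ on $[\tau_{i_*},n]$. Fix $\chi\in(\mu_1/\mu_2,1)$. For $\tau_{i+1}\le k<\tau_i$,

$$\mu_1g_k\le\chi\,y(\tau_i)\le\min\{y(k),\chi E\}.\tag{14}$$

Also $g_n=0$. In particular $\eta e^{\mu_1g_k}\le\eta^{1-\chi}\le\epsilon_0$, so Proposition 4 applies with any $n_0=\tau_i$.

*The accuracy.* We show that $\|x_n\|\le C\sqrt{ae^D\ell}$ with probability at least $1-e^{-\ell}$. For $\ell\le c/b$, this follows from Proposition 3. For $ae^D\ell\ge1$, it follows from $\|x_n\|\le2R_1$.

In the remaining case, $L=\ln(1/(a\ell))$ lies in $(D,E+C)$. The values $y(\tau_i)$ go from $D$ to at least $E$ in steps of size $o(1)$. We can therefore choose $n_0=\tau_i$ with $|y(n_0)-L|\le C$. Since $\omega_k=e^{(D-y(k))/2}$, (14) gives

$$\omega_{n_0}\le Ce^{(D-L)/2},\qquad a\ell H\le e^{-L}\max_{n_0\le k\le n}e^{(D+y(k))/2}\le Ce^{(D-L)/2}.$$

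As $e^{(D-L)/2}=\sqrt{ae^D\ell}$, Proposition 4 gives the claim. ∎

**Statement 3.** Define $D$ by $ae^D=n^{-r}(\ln n)^{2K}$, so that

$$D=(\alpha-r)\ln n+2K\ln\ln n+o(1)\to\infty.$$

Again $\eta^{-1}\ln(E/D)\sim N_r(n)$, and $\ln(E/D)$ is bounded away from zero.

Fix $\epsilon\in(0,1)$. For $\Lambda\in[(1+\epsilon)D,E/(1+\epsilon)]$, consider the interval of indices

$$\mathcal I_\Lambda=\Big\{k:\ \frac\Lambda{1+\epsilon}<D+2q_1a(n-k)\le\Lambda\Big\}\subset[1,n).$$

Its size satisfies $|\mathcal I_\Lambda|+1\ge\epsilon\Lambda/(2q_1a(1+\epsilon))$.

Suppose it contains $P$ projection times. They split the other indices into $P+1$ free runs, possibly empty. A free run of length $l$ contains $\lfloor l/h\rfloor\ge(l+1)/h-1$ disjoint runs of length $h$. Hence $\mathcal I_\Lambda$ contains at least $(|\mathcal I_\Lambda|+1)/h-P-1$ such runs.

By Proposition 5, this number is at most $j-1$. Since $j=o(1/\eta)$, we obtain, uniformly in $\Lambda$,

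$$P\ge\frac{|\mathcal I_\Lambda|+1}h-j\ge(1-o(1))\frac{\kappa\epsilon}{(1+\epsilon)^3\eta}.$$

The levels $\Lambda=E(1+\epsilon)^{-i}$, $i\ge1$, give disjoint intervals. At least $\epsilon^{-1}\ln(E/D)-2$ of these levels lie in the permitted range. Thus

$$|\mathcal T\cap[1,n]|\ge(1-o(1))\frac{\kappa}{(1+\epsilon)^3\eta}\Big(\ln\frac ED-2\epsilon\Big).$$

Taking $\epsilon$ small in terms of $\varepsilon$ proves the statement. ∎

## Appendix E. Proof of Theorem 2

In this appendix, constants may also depend on the schedule and the initial point.

**(a) implies (b).** For each fixed $n$, the iterates are bounded deterministically, so it suffices to treat large $n$. By (a), there is an $n_0\in\mathcal T\cap[n/2,3n/4]$, and $g_k\le C$ on $[n_0,n]$. Hence $\rho_k\le C$ there, $H\le C$, and $\omega_{n_0}\le\sqrt a$.

Take $n_1=n$. By Proposition 4, with probability at least $1-e^{-\ell}$,

$$\|x\|_\omega\le C\min\{1,\sqrt{a\ell}+a\ell\}\le C\sqrt{a\ell}.$$

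For the fast iterate, apply Lemma 7 as in the proof of (6), now with the weights $\pi_k=e^{-q_2b(n-k)/2}\le\omega_k$. By (5),

$$\|u_n\|\le C\Big(\pi_{n_0}+\|x\|_\omega+\max_{n_0\le k\le n}\pi_k\|Y^{(2)}_k\|\Big).$$

Lemma 6, with $v=Cb$ and $2\ell$ in place of $\ell$, bounds the last term by $C\sqrt{b\ell}$ with probability at least $1-e^{-\ell}$. This proves (b).

**(b) implies (c).** Take $\ell=\ln(n/\delta)$, and use $\|z_n\|\le\|u_n\|+C\|x_n\|$.

**(c) implies (a).** Suppose (a) fails, while (3) holds for system (2) with some constant $C$. Fix $T>0$, and let $h=\lceil T/b\rceil$. For infinitely many $n$, there is no projection in $(n-h,n]$.

By Lemma 10 and independence, for large such $n$, the event

$$\{w_{n-h}\ge-\tfrac12\}\cap\{\xi_{n-h}=\dots=\xi_{n-1}=1\}$$

has probability at least $3^{-h}/2$. On this event,

$$z_n=w_n\ge\tfrac16(1+\mu b)^h-\bar w.$$

Apply (3) with $\delta=3^{-h}/4$. Its right side tends to $C\sqrt{T\ln3}$. Letting $n\to\infty$ along these horizons gives

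$$\tfrac16e^{\mu T}-\bar w\le C\sqrt{T\ln3}.$$

This is false for large $T$. ∎
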